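\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{transformation}[thm]{Transformation}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PG}{\mathcal{P}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\same}{\mathrm{same}}
\newcommand{\EXP}{\textup{\textsc{ExpTime}}}
\newcommand{\PSPACE}{\textup{\textsc{PSpace}}}
\newcommand{\Res}{\textup{\textsc{Resilience}}}
\newcommand{\Comp}{\textup{\textsc{Comparison}}}

\title[One Exponential per Channel]{One Exponential per Channel:\\ Regular Games under Delayed Control with Several Delays}
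\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Games under delayed control, delay games, decisive delay, non-elementary complexity}

\begin{document}

\begin{abstract}
In a game under delayed control, the controller learns the actions of the environment only after a fixed delay. Fr\"anzle, Kr\"oger, Winter, and Zimmermann showed that sure winning in these games is interreducible with winning delay games. For winning conditions given by deterministic automata, they concluded that an exponential delay is decisive: a controller who can cope with it can cope with every delay.

We extend their results to any fixed number $m$ of observation channels, each with its own constant delay. For conditions given by deterministic safety, reachability, or parity automata, we compute the set of delay vectors under which the controller wins surely, and we show that the worst-case decisive delay is a tower of exponentials of height exactly $m$. Deciding resilience to arbitrary delay on a given channel is $m$-\EXP-complete for $m\ge2$. Deciding whether one game tolerates all delay vectors that another one tolerates is $(m+1)$-\EXP-complete for $m\ge1$. For LTL conditions, all these bounds grow by exactly two exponentials. The lower bounds rest on a gadget of constant size that forces the controller to copy a whole stream of letters although only one letter per period is tested.
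\end{abstract}

\maketitle

\section{Introduction}

Reactive synthesis is commonly phrased as an infinite game between a controller and its environment, in which winning strategies are correct implementations. In the basic model, the controller sees every action of the environment at once. A real controller obtains its information from sensors and networks, and so it always acts on an outdated picture.

Moreover, the parts of this picture differ in age. A vehicle reads its wheel speed almost immediately, receives a processed camera image somewhat later, and hears from other vehicles later still. A designer can often compensate for a slow source by speeding up another one, and therefore wants to know which \emph{combinations} of delays admit a correct controller. We determine how large the relevant delays can be and how hard it is to reason about them. Throughout, we consider deterministic strategies and sure winning.

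\subsection{Games under Delayed Control}
Chen et al.~\cite{CFLMZ} introduced graph games in which all of the controller's observations are subject to one delay, and they gave algorithms for safety conditions. A larger delay never helps the controller. Chen et al.\ conjectured that some exponential delay is \emph{decisive}, meaning that winning under it implies winning under all delays.

\subsection{Delay Games}
Delay games go back to Hosch and Landweber~\cite{HL}. They have perfect information, but one player has to supply letters ahead of the other. Holtmann, Kaiser, and Thomas~\cite{HKT} bounded the useful lookahead doubly exponentially for deterministic parity automata. Klein and Zimmermann obtained tight exponential bounds~\cite{KZ}, and tight triply exponential ones for LTL~\cite{KZprompt}. Zimmermann~\cite{Z} approximated the least sufficient lookahead within a factor of two in exponential time.

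Fr\"anzle, Kr\"oger, Winter, and Zimmermann~\cite{FKWZ} connected the two models by showing that the delayed controller corresponds to the player who supplies the lookahead. This proved the conjecture of Chen et al.\ and settled the complexity of winning under every delay. Their results are the starred entries of Table~\ref{tab:results}, and their paper is the closest predecessor of ours.

All these works have a single delay parameter. Several delays occur in other models, for example in networked discrete-event systems~\cite{DES}, in games with delayed monitoring~\cite{BB}, and in the multi-player games that characterize computable Skolem functions for HyperLTL~\cite{WZhyper}. We are not aware of published bounds on the trade-offs between the delays of different channels.

\subsection{Our Contributions}
We split the environment's action into $m$ channels and delay channel $i$ by $k_i$ rounds. The \emph{tolerance region} of a game is the set of vectors $(k_1,\dots,k_m)$ under which the controller wins. A number $D$ is \emph{decisive} if truncating all delays at $D$ never affects membership in this region.

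Whether the region is all of $\nats^m$ is still a question about one delay, because every vector lies below a constant vector. The trade-offs between channels appear in the following two problems. \Res{} asks whether the controller wins without delay and whether, from any winning vector, the delay on the last channel can be increased at will. For $m=1$, this is the problem solved in~\cite{FKWZ}. \Comp{} asks whether the region of one game is contained in that of another.

We show that the correspondence of~\cite{FKWZ} extends to several channels and that the tolerance region of an $\omega$-regular game is computable. Our main results, Theorems~\ref{thm:automata} and~\ref{thm:ltl}, give matching upper and lower bounds for every fixed $m$ and for all four kinds of winning conditions treated in~\cite{FKWZ}. They are listed in Table~\ref{tab:results}. Each channel adds exactly one exponential to the decisive delay. In particular, the exponential bound conjectured by Chen et al.\ does not survive the addition of a second channel, even for safety games.

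\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
winning condition & channels & \Res & \Comp & height\\
\midrule
safety & $1$ & \PSPACE$^*$ & $2$-\EXP & $1^*$\\
reachability, parity & $1$ & \EXP$^*$ & $2$-\EXP & $1^*$\\
LTL & $1$ & $3$-\EXP$^*$ & $4$-\EXP & $3^*$\\
\midrule
safety, reachability, parity & $m\ge2$ & $m$-\EXP & $(m+1)$-\EXP & $m$\\
LTL & $m\ge2$ & $(m+2)$-\EXP & $(m+3)$-\EXP & $m+2$\\
\bottomrule
\end{tabular}
\medskip
\caption{Results for a fixed number of channels. Each problem is complete for the class shown. The last column gives the number of exponentials in the worst-case decisive delay. Starred entries are from~\cite{FKWZ}.}
\label{tab:results}
\end{table}

The upper bounds (Section~\ref{sec:upper}) combine known tools. We store the fast channels in a queue, as in~\cite{CFLMZ,WZ}, and treat the slow channels by transition profiles of blocks, as in~\cite{HKT,KZ}. Letting a player choose the block boundaries is an idea found in~\cite{FW}, and bounding block lengths by positional determinacy is familiar from the alternating-color technique~\cite{KPV,KZprompt}. The induction over small and large coordinates follows a pattern from the theory of vector addition systems~\cite{Rackoff,VJ}.

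The main new ingredient is in the lower bounds (Section~\ref{sec:lower}). We use nested counters in the manner of Stockmeyer~\cite{Stockmeyer}, whose errors are pointed out by the opponent as in~\cite{KZ,KZprompt}. The difficulty is that a small automaton cannot check that two marked positions lie exactly one counter length apart. We force the controller to measure this distance herself, by echoing a channel at the earliest moment its delay permits. A channel with delay $T$ then validates a counter with $T$ bits, whose period sets the deadline for the echo of the next channel.

\section{Preliminaries}

We write $\nats=\{0,1,2,\dots\}$ and $[m]=\{1,\dots,m\}$. Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The class $j$-\EXP{} consists of the problems solvable in deterministic time $\exp_j(p(n))$ for a polynomial $p$. Vectors are ordered componentwise by $\le$ and lexicographically by $\le_\lex$, with the first entry most significant. ``Up to round $t$'' includes round $t$, and means ``always'' if $t=\infty$.

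\subsection{Games with Several Channels}
A \emph{game with $m$ channels} is a tuple $\G=(S,s_0,S_c,S_e,\Sigma_c,\Sigma_e,\to,\mathrm{Win})$. The finite set $S$ of states is partitioned into $S_c$, which contains $s_0$, and $S_e$. Controller (she) has the finite action set $\Sigma_c$, and environment (he) has the finite action set $\Sigma_e=\Sigma_1\times\dots\times\Sigma_m$. The transition function $\to$ maps $S_c\times\Sigma_c$ to $S_e$ and $S_e\times\Sigma_e$ to $S_c$. Finally, $\mathrm{Win}\subseteq S^\omega$.

In round $t=0,1,2,\dots$, controller picks $x_t\in\Sigma_c$ and then environment picks $y_t=(y^1_t,\dots,y^m_t)\in\Sigma_e$. We identify a play with the word $(x_0,y_0)(x_1,y_1)\cdots$. Let $L(\G)$ be the set of plays whose state sequence belongs to $\mathrm{Win}$.

A \emph{strategy under the delay vector} $k\in\nats^m$ specifies each $x_t$ as a function of the letters
\[
y^i_s\qquad\text{with } i\in[m] \text{ and } s<t-k_i .
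\]
It is \emph{winning} if all plays consistent with it are in $L(\G)$. For $m=1$, this amounts to the definition in~\cite{FKWZ} with $\delta=2k_1$, since delay is counted there in actions and here in rounds. We will often use the following direct consequence of the definition.

\begin{rem}\label{rem:blind}
Consider two plays consistent with the same strategy under $k$. If environment's actions differ only on channel $i$ and only from round $s$ on, then controller's actions agree up to round $s+k_i$.
\end{rem}

The \emph{tolerance region} $W(\G)\subseteq\nats^m$ is the set of vectors under which controller has a winning strategy. It is downward closed. We call the other vectors \emph{losing}. A number $D$ is a \emph{decisive delay} if, for all $k$,
\[
k\in W(\G)\iff(\min(k_1,D),\dots,\min(k_m,D))\in W(\G).
\]
Equivalently, no minimal losing vector has an entry above $D$. For fixed $m$, we study two problems.
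\begin{itemize}
\item \Res: Given $\G$, does $W(\G)$ contain the zero vector, and is it closed under increasing the last entry?
\item \Comp: Given $\G$ and $\G'$, is $W(\G)\subseteq W(\G')$?
\end{itemize}

\begin{exa}
Let two channels carry one bit each. In round $0$, controller selects one of two tasks: to repeat $y^1_0$ in round $2$, or to repeat $y^2_0$ in round $3$ and $y^1_0$ in round $5$. She wins if and only if $k_1\le1$, or both $k_1\le4$ and $k_2\le2$. The minimal losing vectors are $(5,0)$ and $(2,3)$, so the least decisive delay is $5$. This is a negative instance of \Res, although channel $2$ is irrelevant as long as channel $1$ is fast.
\end{exa}

\subsection{Winning Conditions}
We use deterministic safety, reachability, and parity automata~\cite{GTW}. Their runs are accepting if, respectively, they avoid the unsafe states, they visit a target state, or the largest color they see infinitely often is even. The set $\mathrm{Win}$ is given by such an automaton or by an LTL formula whose atomic propositions are the states of the game. As in~\cite{FKWZ}, the size $|\G|$ is $|S|+|\Sigma_c|+|\Sigma_e|$ plus the number of states of the automaton or of subformulas of the formula.

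\begin{rem}\label{rem:dpa}
If $\mathrm{Win}$ is given by an automaton, a product with the game graph yields in polynomial time a deterministic parity automaton for the complement $\overline{L(\G)}$. For LTL, such an automaton is obtained in doubly exponential time~\cite{VW,Piterman}.
\end{rem}

We also use that parity games are positionally determined, and that a parity game with $N$ vertices and $d$ colors can be solved in time $N^{O(d)}$~\cite{GTW}.

\section{From Several Channels to Staggered Delay Games and Back}

We first extend the correspondence of~\cite[Section~3]{FKWZ}. This step requires only a suitable notion of delay game.

Let $L\subseteq(\Sigma_c\times\Sigma_e)^\omega$ and $k\in\nats^m$. In round $t$ of the \emph{staggered delay game} $\Gamma_k(L)$, Player~$I$ (she) picks $x_t\in\Sigma_c$. Then Player~$O$ (he) picks $y^i_{t-k_i}\in\Sigma_i$ for every $i$ with $k_i\le t$. Both players see all earlier moves. Player~$O$ wins if the outcome $(x_0,y_0)(x_1,y_1)\cdots$ is in $L$. For $m=1$, this is the usual delay game with lookahead $k_1$. If $L$ is $\omega$-regular, then $\Gamma_k(L)$ is a Borel game of perfect information and hence determined~\cite{Martin}.

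\begin{lem}\label{lem:corr}
We have $k\in W(\G)$ if and only if Player~$I$ wins $\Gamma_k(\overline{L(\G)})$.
\end{lem}

\begin{proof}
When Player~$I$ picks $x_t$, Player~$O$ has picked exactly the letters $y^i_s$ with $s+k_i<t$. Her own earlier moves can be recomputed from these. So her strategies are the strategies of controller under $k$, and the consistent outcomes are the consistent plays. In both games, a strategy wins if and only if all of them lie in $L(\G)$.
\end{proof}

\begin{transformation}\label{trans:back}
Let $\A$ be a deterministic automaton over $\Sigma_c\times\Sigma_e$ with state set $Q$. The game $\G(\A)$ has $S_c=Q$ and $S_e=Q\times\Sigma_c$, and starts in the initial state of $\A$. Action $x$ leads from $q$ to $(q,x)$, and action $y$ leads from $(q,x)$ to the $(x,y)$-successor of $q$. Controller wins if the visited states of $S_c$ form an accepting run. This condition is recognized by an automaton of the same type as $\A$ and of size $O(|Q|)$.
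\end{transformation}

We have $L(\G(\A))=L(\A)$. By Lemma~\ref{lem:corr}, Player~$I$ wins $\Gamma_k(\overline{L(\A)})$ if and only if $k\in W(\G(\A))$. For conditions given by automata, the two models are thus interreducible in polynomial time, uniformly in $k$.

\section{Computing the Tolerance Region}\label{sec:upper}

Fix a game $\G$ with $m$ channels and a deterministic parity automaton $\A$ with state set $Q$ that recognizes $L=\overline{L(\G)}$. We may assume that all its colors are at least $2$. Let $r=|Q|+|\Sigma_c\times\Sigma_e|$. By Lemma~\ref{lem:corr} and determinacy, $k$ is losing if and only if Player~$O$ wins $\Gamma_k(L)$.

For $J\subseteq[m]$, $\kappa\in\nats^J$, and $B\in\nats$, let $(\kappa;B)$ be the vector that equals $\kappa$ on $J$ and $B$ elsewhere. Define the upward closed set
\[
U_J=\{\kappa\in\nats^J\mid(\kappa;B)\text{ is losing for some }B\}.
\]
In particular, $U_{[m]}$ is the set of losing vectors. Let $N(K)=2^{Cr^3(K+1)}$, where $C$ is a sufficiently large absolute constant.

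\begin{lem}\label{lem:block}
Let all entries of $\kappa\in\nats^J$ be at most $K$. Then $\kappa\in U_J$ if and only if $(\kappa;K+2N(K))$ is losing. This can be decided in time $N(K)^{O(r)}$.
\end{lem}

\begin{proof}
Call the channels in $J$ \emph{fast} and the others \emph{slow}. \emph{Column} $s$ consists of $x_s$ and the letters $y^i_s$ of the fast channels. A \emph{block} is a nonempty sequence of columns. Its \emph{profile} is the set of triples $(q,\chi,q')$ such that some choice of slow letters completes the block to a word that leads $\A$ from $q$ to $q'$, with $\chi$ the largest color of a state entered on the way. There are at most $2^{|Q|^3}$ profiles. The profile of a block extended by one column is determined by the old profile and that column.

We define a game $\PG$. In round $t$, Player~$I$ picks $x_t$, and Player~$O$ picks $y^i_{t-\kappa_i}$ for all fast $i$ with $\kappa_i\le t$. If $t\ge K$, then column $t-K$ is now complete. It is appended to the current block, and Player~$O$ decides whether to \emph{close} this block. Blocks are numbered from $0$. When he closes block $j+1$, he announces a triple $(q_j,\chi_j,q_{j+1})$ from the profile of block $j$. Here $q_0$ is the initial state of $\A$, and each later $q_j$ is taken from the previous announcement. Such a triple always exists. Player~$O$ wins if he closes infinitely many blocks and $\limsup_j\chi_j$ is even.

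This is a parity game. The vertex entered by an announcement has color $\chi_j$, and all other vertices have color $1$. Besides its color, a vertex stores whose turn it is, the number $\min(t,K)$, the at most $K+1$ columns that have been started but not appended, the state at which the next triple must begin, and the profiles of the last closed block and of the current block. So there are at most $N=N(K)$ vertices and $|Q|+1$ colors, and $\PG$ can be built and solved in time $N^{O(r)}$. It remains to prove two implications.

\emph{If $\kappa\in U_J$, then Player~$O$ wins $\PG$.} He wins $\Gamma_{(\kappa;B)}(L)$ for some $B\ge1$. In $\PG$, he simulates a winning strategy round by round, copies its fast letters, and closes a block after every $B$ columns. Block $j+1$ is closed in round $(j+2)B-1+K$. By then, the simulated strategy has chosen all slow letters at positions up to $(j+1)B-1$, which covers block $j$. So he can announce the triple that describes the run of $\A$ on this part of the simulated outcome. That run is accepting, so $\limsup_j\chi_j$ is even.

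\emph{If Player~$O$ wins $\PG$, then $(\kappa;K+2N)$ is losing.} Fix a positional winning strategy. In a consistent play, no block has more than $N$ columns. Otherwise, a vertex would repeat with no block closed in between, and Player~$I$ could win by repeating this cycle forever. Hence the triple for the block containing column $s$ is announced by round $s+2N-1+K$.

In $\Gamma_{(\kappa;K+2N)}(L)$, Player~$O$ simulates this strategy and copies its fast letters. Whenever it announces a triple, he fixes slow letters for the block in question that realize the triple. This is early enough, as the slow letters at position $s$ are due in round $s+K+2N$. The run of $\A$ on the outcome passes through $q_0,q_1,\dots$ at the block boundaries, and its largest color on block $j$ is $\chi_j$. So it is accepting.
\end{proof}

The profiles refer to $\A$ alone and not to the queue of columns. For this reason, $N(K)$ is only singly exponential in $K$. Define $D_0=0$ and $D_{j+1}=D_j+2N(D_j)$. For each fixed $j$, we have $D_j\le\exp_j(r^{O(1)})$.

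\begin{lem}\label{lem:minimal}
All entries of a minimal element of $U_J$ are at most $D_{|J|}$.
\end{lem}

\begin{proof}
Let $\kappa$ be minimal, and enumerate $J$ as $i_1,i_2,\dots$ such that $\kappa_{i_1}\le\kappa_{i_2}\le\cdots$. We claim that $\kappa_{i_j}\le D_j$ for all $j$. Otherwise, take the least $j$ with $\kappa_{i_j}>D_j$, and let $\kappa'$ be the restriction of $\kappa$ to $J'=\{i_1,\dots,i_{j-1}\}$. The entries of $\kappa'$ are at most $D_{j-1}$. Also, $\kappa'\in U_{J'}$, because the losing vectors are upward closed. By Lemma~\ref{lem:block}, the vector $(\kappa';D_j)$ is losing. Its restriction to $J$ lies in $U_J$ and is strictly below $\kappa$, a contradiction.
\end{proof}

\begin{prop}\label{prop:upper}
Let $m$ be fixed.
\begin{enumerate}
\item The delay $D_m\le\exp_m(r^{O(1)})$ is decisive for $\G$.
\item The minimal losing vectors can be computed in time $\exp_{m+1}(r^{O(1)})$. The same bound holds for \Comp, with $r$ the larger of the two parameters.
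\item \Res{} can be decided in time $\exp_m(r^{O(1)})$.
\end{enumerate}
\end{prop}

\begin{proof}
Item (1) is Lemma~\ref{lem:minimal} for $J=[m]$. For (2), test every vector in $\{0,\dots,D_m\}^m$ using Lemma~\ref{lem:block} with $J=[m]$ and $K=D_m$. We have $W(\G)\subseteq W(\G')$ if and only if every minimal losing vector of $\G'$ is at least as large as some minimal losing vector of $\G$.

For (3), an instance is negative if and only if the zero vector is losing or there is a $\kappa\in U_{[m-1]}$ with $(\kappa;0)\in W(\G)$. As $W(\G)$ is downward closed, $\kappa$ can be taken minimal in $U_{[m-1]}$. Its entries are then at most $D_{m-1}$. For each such candidate, both conditions are decided by Lemma~\ref{lem:block} with $K=D_{m-1}$.
\end{proof}

\section{A Tower of Delays}\label{sec:lower}

We now show that each exponential in Proposition~\ref{prop:upper} is necessary. The following example explains the central gadget. The formal argument is part of Lemma~\ref{lem:step}.

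\begin{exa}
Let $T\ge1$, and consider one channel with delay at least $T$. Environment writes $e_0e_1\cdots$ and controller writes $c_0c_1\cdots$ over a three-letter alphabet. Neither may use the same letter twice in a row. Controller has to ensure that $c_{(j+1)T}\ne e_{jT}$ for all $j\ge1$.

If the delay is exactly $T$, she can do so by echoing: $c_{s+T}=e_{s-1}$ for all $s\ge1$. She has no alternative. If $c_{s+T}\ne e_{s-1}$, then environment may happen to continue with $e_s=c_{s+T}$, $e_{s+1}=c_{s+1+T}$, and so on. This is legal because she never repeats a letter, and it makes her fail the next test. So a test of one letter per period forces her to copy every letter at a fixed distance.
\end{exa}

Given $n\ge2$, let
\[
T_0=n,\qquad T_{i+1}=T_i\,2^{T_i},\qquad \vec T=(T_1,\dots,T_m).
\]
Then $T_i\ge\exp_i(n)$.

We use alternating one-tape Turing machines in the following normal form. The initial state is existential and not halting. Every configuration has a $0$-successor and a $1$-successor, which may coincide. A configuration with the accepting or the rejecting state is its own successor. We say that $M$ \emph{decides $z$ in space $T$} if every computation on $z$ stays within the first $T$ cells and reaches one of these two states. Configurations are then written as words of length $T$ over an alphabet $\Delta$, with the state attached to the scanned cell. A letter of the $b$-successor is determined by $b$ and by the old letters in the same cell and the two adjacent cells.

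\begin{prop}\label{prop:lower}
Fix $1\le h\le m$ and a machine $M$. Given $n\ge2$ and an input $z$ with $|z|\le n$ that $M$ decides in space $T_h$, one can construct in time polynomial in $n$ a safety game and a reachability game, each with $m$ channels and tolerance region
\[
W^*=\{k\mid k<_\lex\vec T\}\ \cup\ \{k\mid M\text{ accepts }z\text{, and }k_i=T_i\text{ for all }i\in[h]\}.
\]
\end{prop}

The rest of this section proves the proposition.

\subsection{The Construction}

\subsubsection*{Actions}
An action of controller consists of a mode, bits $d^0,\dots,d^{m-1}$, a letter of $\Delta$, \emph{echo letters} $c^1,\dots,c^m\in\{0,1,\star\}$, and a bit $a$. On channel $i$, environment sends a \emph{probe letter} $e^i\in\{0,1,\star\}$ and a bit $b^i$. On channel $1$, he may also raise a \emph{flag}. Subscripts denote rounds.

Put $e^i_t=t\bmod2$ for $t<0$. If environment offers the probe letter $e^i_{t-1}$ again in round $t$, it is replaced by the next letter in the cyclic order $0,1,\star$. We write $e^i_t$ for the letter after this replacement. Thus $e^i_t\ne e^i_{t-1}$ always holds, and $e^i_t$ is determined by channel $i$ up to round $t$.

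\subsubsection*{Modes}
Only the mode chosen in round $0$ matters. It is either \emph{race $f$} for some $0\le f<m$, or \emph{machine}, in which case we set $f=h$. The \emph{tracks} in use are $d^0,\dots,d^f$. In a race, all of them are \emph{counter tracks}. In machine mode, $d^0,\dots,d^{h-1}$ are counter tracks, and $d^h$ denotes instead the $\Delta$-component of the action, which we call the \emph{machine track}.

\subsubsection*{Clocks}
All clocks tick in round $0$. An \emph{$i$-row} is the interval of rounds from a tick of clock $i$ to just before the next tick, and it is infinite if there is no next tick. Rows are numbered from $0$. Clock $0$ ticks at the multiples of $n$. For a counter track $d^i$, clock $i+1$ ticks in round $t>0$ if clock $i$ ticks in round $t$ and $d^i$ is $1$ throughout the $i$-row that ends in round $t-1$.

\subsubsection*{Prescribed letters}
For each track $d^i$ and round $s$, we define a letter $p^i_s$ that is meant to appear one row later.

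On a counter track, $p^i_s=1-d^i_s$ if all earlier bits of $d^i$ in the same $i$-row are $1$, and $p^i_s=d^i_s$ otherwise. This is binary incrementation with the least significant bit first. The \emph{initial word} of a counter track is $0^\omega$.

On the machine track, let $s$ lie in $h$-row $j$. Then $p^h_s$ is the successor letter determined by $d^h_{s-1},d^h_s,d^h_{s+1}$, where neighbors outside the row count as blank. An existential choice is resolved by the bit $a$ of the first round of row $j$. A universal choice is resolved by the bit $b^h$ of the first round of row $j-1$, or by $0$ if $j=0$. For triples that cannot occur in a configuration, the letter is fixed arbitrarily. The initial word is the initial configuration on $z$, padded with blanks.

Clock $i$ is \emph{correct up to $t$} if its ticks up to round $t$ are exactly the multiples of $T_i$. Track $d^i$ is \emph{correct up to $t$} if
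\begin{itemize}
\item clock $i$ is correct up to $t$,
\item $d^i_s$ agrees with the initial word for all $s<T_i$ with $s\le t$, and
\item $d^i_{s+T_i}=p^i_s$ whenever $s+T_i\le t$.
\end{itemize}
The rows of a correct counter track spell $0,1,2,\dots$ modulo $2^{T_i}$. Hence, if a counter track $d^i$ is correct up to $t$, so is clock $i+1$. The rows of a correct machine track spell the computation selected by the choice bits.

\subsubsection*{Rules}
Controller has to obey the following rules.
\begin{enumerate}
\item[(R1)] For $0\le i\le f$: during the first $i$-row, $d^i$ follows its initial word.
\item[(R2)] If the flag is first raised in round $s$, then $d^0_{s+n}=p^0_s$.
\item[(R3)] For $1\le i\le f$: we have $c^i_t\ne c^i_{t-1}$ for $t\ge1$, and $c^i_t\ne\star$ during the first $i$-row. If $s<t$ are consecutive ticks of clock $i$, then $c^i_t\ne e^i_s$.
\item[(R4)] For $1\le i\le f$: if $s$ is the first round with $e^i_s=\star$, if $t$ is the first round with $c^i_t=\star$, and if $t>s+1$, then $d^i_{t-1}=p^i_s$.
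\item[(R5)] In race $f$: if $t$ is the first positive tick of clock $f+1$, then $a_t=b^{f+1}_0$. In machine mode: the rejecting state does not appear on the machine track.
\end{enumerate}
A violation is dated to the latest round it mentions, e.g., to round $s+n$ in (R2) and to round $t$ in (R4).

\subsubsection*{The horizon}
In the reachability game, controller is released from the rules after finitely many rounds, and pending tests have to be completed first. In race $f$, let $\tau_{f+1}$ be the first positive tick of clock $f+1$. In machine mode, let $\tau_{f+1}$ be the first round in which the accepting state appears on the machine track. For $i=f,\dots,1$, let $\tau_i$ be the first tick of clock $i$ strictly after $\tau_{i+1}$. A round that does not exist is taken to be $\infty$. So $\tau_{f+1}\le\dots\le\tau_1$.

\begin{rem}\label{rem:stop}
If controller's actions in two plays agree up to round $t$, then each of the statements $t\le\tau_i$ and $t\le\tau_i+1$ holds in both plays or in neither.
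\end{rem}

A deterministic automaton, the \emph{monitor}, detects violations and the round $\tau_1$ as they occur. It stores the mode, the numbers $t\bmod n$ and $\min(t,n)$, a countdown for (R2), and which $\tau_i$ it is waiting for. For each $i$, it also stores a constant number of letters and bits: the most recent letters, the carry, the probe letter at the last tick, the letter prescribed at the first probe $\star$, the bits needed for the machine's choices and for (R5), and which of the ``first'' events in the rules have happened. For fixed $m$ and $M$, this gives $O(n^3)$ states.

We apply Transformation~\ref{trans:back} to the monitor. In the safety game, controller wins if no rule is ever violated. In the reachability game, she wins if $\tau_1<\infty$ and no rule is violated up to round $\tau_1$.

\subsection{Correctness}

\begin{lem}\label{lem:complete}
If $k\in W^*$, then controller has a strategy under $k$ such that, in every consistent play, all tracks in use are always correct, no rule is violated, and $\tau_1<\infty$.
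\end{lem}

\begin{proof}
If $k<_\lex\vec T$, she chooses race $f$, where $f+1$ is the first index at which the two vectors differ. Otherwise, $M$ accepts $z$, and she chooses machine mode. In both cases, $k_i=T_i$ for $1\le i\le f$.

She writes correct counter tracks, which requires no information about environment. For $1\le i\le f$, she plays $c^i_t=e^i_{t-T_i-1}$, which she knows in round $t$. These letters never repeat immediately and differ from $\star$ in the first row. Moreover, $c^i_t\ne e^i_{t-T_i}$. So (R3) holds.

In a race, $k_{f+1}<T_{f+1}$, so she knows $b^{f+1}_0$ in round $T_{f+1}$ and satisfies (R5). In machine mode, let $T=T_h$. The $j$-th configuration depends on environment only through the bits $b^h$ up to round $(j-2)T$. So she knows it in round $jT$ and writes it in row $j$. If it is existential, she picks $a_{jT}$ such that $M$ accepts from the successor. The computation then reaches the accepting state and avoids the rejecting one, so (R5) holds.

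As all tracks are correct, (R1) and (R2) hold. In (R4) we have $t=s+T_i+1$, so this rule holds as well. Finally, $\tau_{f+1}$ is finite and all clocks keep ticking, so $\tau_1$ is finite.
\end{proof}

For the converse, call a strategy \emph{careful} if no consistent play violates a rule up to round $\tau_1$. A winning strategy in either game is careful. Fix $k\ge_\lex\vec T$ and a careful strategy under $k$. For the rest of this section, all plays are consistent with this strategy. They share the same mode, since $x_0$ depends on nothing.

A play is \emph{$i$-quiet} if the flag is never raised and $e^j_t=t\bmod2$ for all $1\le j\le i$ and all $t$. The other probe letters and all bits $b^j$ are unconstrained.

\begin{lem}\label{lem:base}
In every $0$-quiet play, $d^0$ is correct up to $\tau_1$.
\end{lem}

\begin{proof}
Clock $0$ is always correct, and (R1) takes care of the first row. Suppose that $d^0_{s+n}\ne p^0_s$ with $s+n\le\tau_1$. Change environment's actions by raising the flag in round $s$. Since $k_1\ge T_1\ge n$, controller's actions are unchanged up to round $s+n$ by Remark~\ref{rem:blind}. The new play violates (R2) in round $s+n$, and it satisfies $s+n\le\tau_1$ by Remark~\ref{rem:stop}. This contradicts carefulness.
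\end{proof}

\begin{lem}\label{lem:step}
Let $1\le i\le f$. Suppose that $k_i\ge T_i$ and that $d^{i-1}$ is correct up to $\tau_i$ in every $(i-1)$-quiet play. Then $k_i=T_i$, and $d^i$ is correct up to $\tau_{i+1}$ in every $i$-quiet play.
\end{lem}

\begin{proof}
Write $T,c,e$ for $T_i,c^i,e^i$. Since $d^{i-1}$ is a counter track, clock $i$ is correct up to $\tau_i$ in every $(i-1)$-quiet play. For such a play, we record two facts.
\begin{enumerate}
\item[(a)] If $\tau_{i+1}$ is finite, then $\tau_i$ is the least multiple of $T$ greater than $\tau_{i+1}$.
\item[(b)] We have $\tau_{i+1}\ge T$. Indeed, if $\tau_{i+1}$ is finite, there are two cases. Either it is a positive tick of clock $i+1$ and hence of clock $i$, or it shows the accepting state on the machine track $d^i$, which (R1) excludes in the first row.
\end{enumerate}

\emph{Step 1: the echo is forced.} We claim that every $(i-1)$-quiet play satisfies
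\begin{equation}\label{eq:echo}
c_{s+T}=e_{s-1}\qquad\text{for all }s\ge0\text{ with }s+T\le\tau_{i+1}+1.
\end{equation}
Suppose that this fails for some play and some $s$. We construct a new play by changing only the probe letters on channel $i$ from round $s$ on. In each round $u\ge s$, environment offers the letter $c_{u+T}$ of the new play. This is a valid recursive definition: all other components of his actions are fixed in advance, and $c_{u+T}$ depends on channel $i$ only through the rounds before $u+T-k_i\le u$.

The new play is $(i-1)$-quiet, and controller's actions are unchanged up to round $s+T$. So the new play also satisfies $c_{s+T}\ne e_{s-1}$ and, by Remark~\ref{rem:stop}, $s+T\le\tau_{i+1}+1$. From now on, we refer to the new play. Let $t$ be the least multiple of $T$ with $t\ge s+T$. By (a), we have $t\le\tau_i\le\tau_1$, so (R3) is obeyed up to round $t$.

The letters offered in rounds $s,\dots,t-T$ are $c_{s+T},\dots,c_t$. The first differs from $e_{s-1}$, and consecutive ones differ by (R3). So none of them is replaced, and $e_{t-T}=c_t$. But $t-T$ and $t$ are consecutive ticks of clock $i$, so (R3) is violated in round $t$. This contradiction proves~\eqref{eq:echo}.

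\emph{Step 2: the delay is exact.} Take two $(i-1)$-quiet plays in which environment's actions differ only in $e_0$, with probe sequences $0101\cdots$ and ${\star}101\cdots$. By (b) and~\eqref{eq:echo}, both satisfy $c_{T+1}=e_0$. So controller's actions differ in round $T+1$, and Remark~\ref{rem:blind} gives $k_i\le T$.

\emph{Step 3: the track is correct.} Consider an $i$-quiet play. Clock $i$ is correct up to $\tau_{i+1}$, and (R1) takes care of the first row. Suppose that $d^i_{s+T}\ne p^i_s$ with $s+T\le\tau_{i+1}$. Change the single probe letter $e_s$ to $\star$. This causes no replacement, and the new play is $(i-1)$-quiet. Controller's actions up to round $s+T$ and all bits $b^j$ are unchanged. Hence $d^i_{s+T}\ne p^i_s$ and $s+T\le\tau_{i+1}$ hold in the new play, too.

By (R3), no echo letter before round $T$ is $\star$. By~\eqref{eq:echo}, the first round with $c_t=\star$ is therefore $t=s+T+1$. So (R4) is violated in round $t\le\tau_{i+1}+1\le\tau_1$, a contradiction.
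\end{proof}

\begin{lem}\label{lem:sound}
The machine $M$ accepts $z$, and $k_i=T_i$ for all $i\in[h]$.
\end{lem}

\begin{proof}
Since $k\ge_\lex\vec T$, we have $k_i\ge T_i$ whenever $k_j=T_j$ for all $j<i$. So Lemmas~\ref{lem:base} and~\ref{lem:step} show by induction that $k_i=T_i$ for $1\le i\le f$, and that $d^f$ is correct up to $\tau_{f+1}$ in every $f$-quiet play.

Suppose that the mode is a race. In every $f$-quiet play, clock $f+1$ is correct up to $\tau_{f+1}$, which implies $\tau_{f+1}=T_{f+1}$. Take two such plays in which environment's actions differ only in $b^{f+1}_0$. As $k_{f+1}\ge T_{f+1}$, controller plays the same bit $a$ in round $T_{f+1}$ of both. So one of them violates (R5) in round $\tau_{f+1}\le\tau_1$, a contradiction. Hence the mode is machine and $f=h$.

Suppose that $M$ rejects $z$, and let $T=T_h$. We construct an $h$-quiet play by choosing the bits $b^h$. Let $C_0,C_1,\dots$ be the computation selected by the choice bits of the play. For $j\ge1$, the configuration $C_j$ is determined once controller has moved in round $(j-1)T$. If $C_j$ is universal, environment picks $b^h_{(j-1)T}$ such that $M$ rejects from $C_{j+1}$. By induction this is possible, and $M$ rejects from every $C_j$.

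So the computation reaches the rejecting state and never the accepting one. The machine track spells it up to round $\tau_{f+1}$, which forces $\tau_{f+1}=\infty$. Then $\tau_1=\infty$ and the rejecting state appears on the track. This violates (R5), a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:complete}, controller wins both games under every $k\in W^*$. If she wins one of them under $k$, then either $k<_\lex\vec T$ or Lemma~\ref{lem:sound} applies. In both cases, $k\in W^*$.
\end{proof}

\section{Results}

We now combine the two bounds. We use that, for $j\ge1$, the class $(j+1)$-\EXP{} consists of the languages decided by alternating machines in space $\exp_j(p(|z|))$ for a polynomial $p$~\cite{CKS}. After adding a step counter, such a machine can be assumed to halt on all computations and to be in our normal form.

\subsection{Safety, Reachability, and Parity}

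\begin{thm}\label{thm:automata}
Fix $m\ge1$. The following hold for games with $m$ channels whose winning conditions are given by deterministic safety automata. They also hold for deterministic reachability automata and for deterministic parity automata.
\begin{enumerate}
\item Every game $\G$ has a decisive delay of at most $\exp_m(|\G|^{O(1)})$, and its minimal losing vectors can be computed in time $\exp_{m+1}(|\G|^{O(1)})$.
\item For every $n\ge2$, there is a game of size $n^{O(1)}$ with no decisive delay below $\exp_m(n)$.
\item If $m\ge2$, then \Res{} is $m$-\EXP-complete.
\item \Comp{} is $(m+1)$-\EXP-complete.
\end{enumerate}
\end{thm}

\begin{proof}
All upper bounds follow from Proposition~\ref{prop:upper}, since $r$ is polynomial in $|\G|$ by Remark~\ref{rem:dpa}. For the lower bounds, we apply Proposition~\ref{prop:lower}. This also covers parity, because a safety automaton is easily turned into a parity automaton.

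For (2), let $M$ reject every input. Then the tolerance region is $\{k\mid k<_\lex\vec T\}$. So $\vec T$ is a minimal losing vector, and its last entry is $T_m\ge\exp_m(n)$.

For (3), take a language in $m$-\EXP, decided by an alternating machine $M$ in space $\exp_{m-1}(p(|z|))$, where $p(|z|)\ge|z|+2$. Let $n=p(|z|)$ and $h=m-1$. If $M$ accepts $z$, then
\[
W^*=\{k\mid(k_1,\dots,k_{m-1})\le_\lex(T_1,\dots,T_{m-1})\},
\]
so the game is a positive instance. Otherwise, $W^*$ contains $(T_1,\dots,T_{m-1},0)$ but not $\vec T$, so the game is a negative instance.

For (4), let $M$ work in space $\exp_m(p(|z|))$, and put $n=p(|z|)$ and $h=m$. Let $\G'$ be the game for $M$. Let $\G$ be the game with the same parameters for a machine that accepts every input. Then $W(\G)\subseteq W(\G')$ if and only if $M$ accepts $z$.
\end{proof}

\begin{rem}
By the time hierarchy theorem, neither problem has an elementary algorithm when $m$ is part of the input, even for safety games. Both remain decidable, since the algorithms of Section~\ref{sec:upper} are uniform in $m$.
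\end{rem}

\subsection{Linear Temporal Logic}

A formula can validate two more counters without an additional channel. The method is due to Klein and Zimmermann~\cite{KZprompt}: the formula compares short addresses directly, while a false claim that two long addresses are equal is refuted later by the other player.

\begin{lem}\label{lem:ltl}
Redefine $T_{-2}=n$ and $T_{i+1}=T_i2^{T_i}$ for $i\ge-2$. With these values, and under the hypotheses of Proposition~\ref{prop:lower}, one can construct in time polynomial in $n$ a game with $m$ channels, an LTL winning condition, and tolerance region $W^*$.
\end{lem}

\begin{proof}
We modify the construction of Section~\ref{sec:lower}. Controller gets two more counter tracks, $d^{-2}$ and $d^{-1}$, and a flag of her own. Clock $-2$ ticks at the multiples of $n$, and all other clocks are derived from the counter tracks as before. Rule (R1) also covers the new tracks, and (R2) is imposed on $d^{-2}$ instead of $d^0$. For $i\in\{-1,0\}$, environment gets an \emph{opening flag} and a \emph{closing flag} of level $i$ on channel $1$. In a quiet play, he now raises no flag of any kind.

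The state of the monitor after round $t$ displays the bits $d^{-2}_t$ and $d^{-1}_t$ and the following propositions. This needs only polynomially many states.
\begin{itemize}
\item $\rho_j$ holds if $t\equiv j\pmod n$, and $\mathit{bad}$ holds if a rule has been violated.
\item $\alpha_i$ holds in the first round $s$ in which the opening flag of level $i$ is raised.
\item $\beta_i$ holds in the first round $t>s$ in which the closing flag of level $i$ is raised, provided that clock $i$ ticks exactly once in $(s,t]$ and $d^i_t\ne p^i_s$. Otherwise, it never holds.
\item $\gamma$ holds in the first round in which controller raises her flag.
\item $R_\alpha$ holds throughout the first $(-1)$-row that begins strictly after the round with $\alpha_0$. Likewise, $R_\beta$ is defined from $\beta_0$.
\end{itemize}
We write formulas over the sequence of these monitor states. To evaluate them on the game graph, replace each proposition by a disjunction of states, $\X$ by $\X\X$, and $\F\psi$ by $\F(\psi\wedge\bigvee S_c)$.

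Let $\Lambda$ consist of the formulas $\rho_j$ and $\bigvee_{l<n}(\rho_l\wedge\X^{n-l+j}d^{-2})$ for $0\le j<n$. They describe the current round modulo $n$ and the next row of $d^{-2}$. For a proposition $P$ that holds at most once, let
\[
\same(P)=\F P\wedge\bigwedge_{\lambda\in\Lambda}\bigl(\lambda\leftrightarrow\F(P\wedge\lambda)\bigr).
\]
If $d^{-2}$ is always correct, then $\same(P)$ holds in round $s$ if and only if $P$ holds in a round $t\ge s$ with $t\equiv s\pmod{T_{-1}}$. The winning condition is
\[
\neg\F\,\mathit{bad}\ \wedge\ \neg\F\bigl(\alpha_{-1}\wedge\same(\beta_{-1})\bigr)\ \wedge\ \Bigl(\F\bigl(\alpha_0\wedge\same(\beta_0)\bigr)\to\mathit{refute}\Bigr),
\]
where
\[
\mathit{refute}=\bigvee_{v\in\{0,1\}}\Bigl(\F\bigl(R_\alpha\wedge\same(\gamma)\wedge(d^{-1}=v)\bigr)\wedge\F\bigl(R_\beta\wedge\same(\gamma)\wedge(d^{-1}\ne v)\bigr)\Bigr).
\]
Its size is polynomial in $n$. We need one observation. Suppose that $d^{-1}$ is always correct, and that $\alpha_0$ and $\beta_0$ hold in rounds $s$ and $t$ with $s\equiv t\pmod{T_{-1}}$. Then
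\begin{equation}\label{eq:rows}
s\equiv t\pmod{T_0}\iff d^{-1}\text{ spells the same word on the rows }R_\alpha\text{ and }R_\beta .
\end{equation}

First let $k\in W^*$. Controller plays as in Lemma~\ref{lem:complete} and also writes the new tracks correctly. Then $\mathit{bad}$ never holds. If $\alpha_i$ and $\beta_i$ hold in rounds $s$ and $t$, then $s\not\equiv t\pmod{T_i}$. Otherwise, the single tick in $(s,t]$ would give $t=s+T_i$, and hence $d^i_t=p^i_s$. For $i=-1$, this establishes the second conjunct. If the premise of the third conjunct holds, then by~\eqref{eq:rows} the rows $R_\alpha$ and $R_\beta$ differ at some offset. Controller eventually learns $s$ and $t$. She then raises her flag for the first time, in a round that follows both rows and is congruent to this offset modulo $T_{-1}$. This makes $\mathit{refute}$ true, so she wins.

Conversely, fix a winning strategy under $k\ge_\lex\vec T$. It never violates a rule, so it is careful and all first rows follow their initial words. Note that $k_1\ge T_1\ge T_i$ for $i\le0$. We treat the three lowest tracks in turn.
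\begin{enumerate}
\item In every consistent play without the flag of (R2), track $d^{-2}$ is always correct. This is the argument of Lemma~\ref{lem:base} with $\infty$ in place of $\tau_1$.
\item If the play has no flags of level $-1$ either, then $d^{-1}$ is always correct. Otherwise, we have $d^{-1}_t\ne p^{-1}_s$ for some $s$ and $t=s+T_{-1}$. Raise the two flags of level $-1$ in rounds $s$ and $t$. Controller's actions up to round $t$ are unchanged, and (1) applies to the new play. So it falsifies the second conjunct.
\item If the play is $0$-quiet, then $d^0$ is always correct. Otherwise, we have $d^0_t\ne p^0_s$ for some $s$ and $t=s+T_0$. Raise the two flags of level $0$ in rounds $s$ and $t$. Controller's actions up to round $t$ are unchanged, and (1) and (2) apply to the new play. So the premise of the third conjunct holds, and the two rows are equal by~\eqref{eq:rows}. But $\mathit{refute}$ requires different bits at the same offset of these rows. So the third conjunct is false.
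\end{enumerate}
Item (3) gives the conclusion of Lemma~\ref{lem:base}. The proofs of Lemmas~\ref{lem:step} and~\ref{lem:sound} rely only on this conclusion and on carefulness, and they never raise a flag. So they apply unchanged, and $k\in W^*$.
\end{proof}

\begin{thm}\label{thm:ltl}
Fix $m\ge1$. The following hold for games with $m$ channels and LTL winning conditions.
\begin{enumerate}
\item Every game $\G$ has a decisive delay of at most $\exp_{m+2}(|\G|^{O(1)})$, and its minimal losing vectors can be computed in time $\exp_{m+3}(|\G|^{O(1)})$.
\item For every $n\ge2$, there is a game of size $n^{O(1)}$ with no decisive delay below $\exp_{m+2}(n)$.
\item If $m\ge2$, then \Res{} is $(m+2)$-\EXP-complete.
\item \Comp{} is $(m+3)$-\EXP-complete.
\end{enumerate}
\end{thm}

\begin{proof}
By Remark~\ref{rem:dpa}, we have $r\le\exp_2(|\G|^{O(1)})$, so Proposition~\ref{prop:upper} gives the upper bounds. For the lower bounds, use Lemma~\ref{lem:ltl} in place of Proposition~\ref{prop:lower} in the proof of Theorem~\ref{thm:automata}. Now $T_i\ge\exp_{i+2}(n)$, so both the last entry of $\vec T$ and the space available to the machine grow by two exponentials.
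\end{proof}

\section{Conclusion}

The bounds of Fr\"anzle, Kr\"oger, Winter, and Zimmermann are the first level of a strict hierarchy. With several observation channels, the delay vectors under which an $\omega$-regular game can be won surely remain computable, but every channel adds one exponential to the worst-case decisive delay. We have also determined the complexity of \Res{} and \Comp{} for every fixed number of channels.

Our model has several sources of information and a single stream of controller actions. We leave open the corresponding bounds when the controller also drives several actuators with different delays. We have not considered randomized strategies either. Step~1 of Lemma~\ref{lem:step} uses a play in which environment matches a long sequence of controller's future letters. One such play suffices to rule out sure winning, but it may have very small probability, so quantitative winning calls for other arguments.

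\begin{thebibliography}{99}

\bibitem{BB} D.~Berwanger and M.~van den Bogaard. Games with delays: A Frankenstein approach. In \emph{FSTTCS 2015}. arXiv:1506.03885.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM} 28(1), 1981.

\bibitem{CFLMZ} M.~Chen, M.~Fr\"anzle, Y.~Li, P.~N. Mosaad, and N.~Zhan. Indecision and delays are the parents of failure---taming them algorithmically by synthesizing delay-resilient control. \emph{Acta Informatica} 58(5), 2021.

\bibitem{FW} E.~Filiot and S.~Winter. Synthesizing computable functions from rational specifications over infinite words. In \emph{FSTTCS 2021}.

\bibitem{FKWZ} M.~Fr\"anzle, P.~Kr\"oger, S.~Winter, and M.~Zimmermann. On the existence of reactive strategies resilient to delay. \emph{Log. Methods Comput. Sci.} 21(1), article 24, 2025. arXiv:2305.19985.

\bibitem{GTW} E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors. \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

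\bibitem{HKT} M.~Holtmann, \L.~Kaiser, and W.~Thomas. Degrees of lookahead in regular infinite games. \emph{Log. Methods Comput. Sci.} 8(3), 2012.

\bibitem{HL} F.~A. Hosch and L.~H. Landweber. Finite delay solutions for sequential conditions. In \emph{ICALP 1972}.

\bibitem{KZ} F.~Klein and M.~Zimmermann. How much lookahead is needed to win infinite games? \emph{Log. Methods Comput. Sci.} 12(3), 2016.

\bibitem{KZprompt} F.~Klein and M.~Zimmermann. Prompt delay. In \emph{FSTTCS 2016}. arXiv:1602.05045.

\bibitem{KPV} O.~Kupferman, N.~Piterman, and M.~Y. Vardi. From liveness to promptness. \emph{Formal Methods Syst. Des.} 34(2), 2009.

\bibitem{Martin} D.~A. Martin. Borel determinacy. \emph{Ann. of Math.} 102(2), 1975.

\bibitem{DES} \emph{Modeling and analysis of networked discrete event systems with multiple control channels}. Preprint, arXiv:2004.01876, 2020.

\bibitem{Piterman} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Log. Methods Comput. Sci.} 3(3), 2007.

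\bibitem{Rackoff} C.~Rackoff. The covering and boundedness problems for vector addition systems. \emph{Theor. Comput. Sci.} 6, 1978.

\bibitem{Stockmeyer} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{VJ} R.~Valk and M.~Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. \emph{Acta Informatica} 21, 1985.

\bibitem{VW} M.~Y. Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Inf. Comput.} 115(1), 1994.

\bibitem{WZ} S.~Winter and M.~Zimmermann. Finite-state strategies in delay games. \emph{Inf. Comput.} 272, 2020.

\bibitem{WZhyper} S.~Winter and M.~Zimmermann. Tracy, traces, and transducers: Computable counterexamples and explanations for HyperLTL model-checking. arXiv:2404.18280, 2024.

\bibitem{Z} M.~Zimmermann. Approximating the minimal lookahead needed to win infinite games. \emph{Inf. Process. Lett.} 177, 2022. arXiv:2010.11706.

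\end{thebibliography}

\end{document}
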